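\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[font={small}]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Kidney Exchange Mechanisms against Combined\\ Withholding and Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a kidney exchange program shared by several hospitals or countries, an agent can withhold pairs before a solution is computed, and it can reject exchanges after the solution is proposed. We study mechanisms that deter every combination of the two. Agents count transplants to their own recipients, cycles have length at most $K$, and chains stay within one agent. Our main result concerns pools drawn independently from known, finitely supported and otherwise arbitrary distributions. We show that there is a randomized mechanism without payments that proposes only rejection-proof solutions, makes full reporting followed by acceptance an exact Bayes--Nash equilibrium, and achieves a fraction $K^{-O(K)}$ of the expected optimum. This fraction is small, but it does not depend on the graph, the number of agents or the size of the pools. Independence cannot be dropped: for $K=3$ and two agents, no constant fraction can be guaranteed, even for priors arbitrarily close to an independent one. Finally, if agents can be charged credits that they value like transplants and that are not redistributed, a deterministic mechanism deters both strategies and achieves a fraction $1/K$ without any prior.
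\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing donor with whom they are medically incompatible. A kidney exchange program (KEP) collects such recipient-donor \emph{pairs} and arranges cycles in which each donor gives to the recipient of the next pair. Non-directed donors (NDDs) can also start chains. Larger pools contain more cycles, so hospitals and countries, which we call \emph{agents}, gain from merging their pools. However, each agent is responsible for its own patients, and the \emph{collaboration} that runs the merged program has little power over it.

This weakness shows at two moments. Before a solution is computed, an agent can \emph{withhold} pairs and later match them internally, together with any reported pairs that were left unmatched \citep{AR}. After a solution is proposed, an agent can \emph{reject} some of its exchanges and reuse the pairs involved. The second option was formalized by \citet{BSS}. They call a solution rejection-proof if no agent gains from rejecting any part of it, and they give a mechanism, MaxRP-KEP, that selects a largest such solution. Their model assumes that the collaboration knows all pools, and they point out that their mechanisms can be manipulated by withholding.

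An actual agent has both options, and together they are stronger than either one alone. In Figure~\ref{fig:double}, the red agent obtains two transplants under MaxRP-KEP. Withholding $a'$ gains it nothing, and neither does rejecting. By withholding $a'$ and then rejecting, it obtains three.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[red] (c) at (0,0) {$a'$};
\node[red] (a1) at (1.7,1.2) {$a_1$};
\node[red] (a2) at (1.7,-1.2) {$a_2$};
\node[blue] (u1) at (3.6,1.9) {$u_1$};
\node[blue] (v1) at (3.6,0.5) {$v_1$};
\node[blue] (u2) at (3.6,-1.9) {$u_2$};
\node[blue] (v2) at (3.6,-0.5) {$v_2$};
\node[blue] (o1) at (5.5,1.2) {$o_1$};
\node[blue] (o2) at (5.5,-1.2) {$o_2$};
\node[blue] (h) at (7.2,0) {$o_{12}$};
\draw[latex-latex] (c) -- (a1);
\draw[latex-latex] (c) -- (a2);
\foreach \x/\y in {a1/u1,u1/v1,v1/a1,v1/o1,o1/u1,a2/u2,u2/v2,v2/a2,v2/o2,o2/u2,o1/o2,o2/h,h/o1}
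  \draw[-latex] (\x) -- (\y);
\end{tikzpicture}
\caption{An instance with $K=3$ and shared cycles $(a_1,u_1,v_1)$ and $(a_2,u_2,v_2)$. With zero, one or two of these cycles, the red agent ($a',a_1,a_2$) obtains $2$, $3$ or $2$ transplants, and the blue agent $6$, $5$ or $7$. So no rejection-proof solution contains a shared cycle. If $a'$ is withheld, MaxRP-KEP proposes both cycles. The red agent then keeps the first and matches $a_2$ with $a'$.}
\label{fig:double}
\end{figure}

We therefore ask whether a collaboration that can neither see the pools nor enforce its proposals can still secure a constant fraction of the possible transplants. Existing guarantees need restrictions on the exchanges or on the graph. For cycles of length two, \citet{AFKP} give a randomized mechanism that is strategy-proof against withholding and achieves half of the optimum. They name longer cycles as an open direction. For longer cycles, \citet{AR} and \citet{TP} obtain nearly efficient mechanisms in random graph models based on blood types, with incentive guarantees that are approximate or rely on large-market assumptions. \citet{BCH} allow any graph whose vertices are assigned to agents at random, and obtain individual rationality. \citet{CMPZ} treat a different manipulation, the misreporting of logistical parameters. Closest to our question are \citet{BG}, whose matching-time incentive compatibility also combines hiding with a later deviation. Their result concerns a single chain in a semi-random graph, with approximate incentives and a restricted benchmark.

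Our main result, Theorem~\ref{th:main}, answers the question positively for every fixed cycle length $K$, provided that the pools of different agents are independent and their finitely supported distributions are known. As in \citet{BSS}, chains are internal to an agent, and we take every transplant to have value one. The graph and the number of agents are arbitrary, and the pairs within a pool may be correlated in any way. The mechanism uses no payments, every proposal is rejection-proof, and no combination of withholding and rejection raises an agent's expected number of transplants. It achieves a fraction $(15K)^{-(2K+2)}$ of the expected optimum. For $K\ge3$ we know of no earlier constant guarantee for arbitrary independent pools, even against withholding with internal rematching alone. The result is qualitative: the constant is far too small for practical use, and we make no claim of efficient computation.

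Two further results mark the limits of this theorem. Theorem~\ref{th:corr} shows that for $K=3$ an arbitrarily small amount of correlation can destroy almost all transplants, on instances where deterring the two strategies separately costs almost nothing. Theorem~\ref{th:credit} shows that if the collaboration may charge credits, a fraction $1/K$ is achievable with no prior at all. It gives a one-period form of the combination of credits and rejection-proofness that \citet{BSS} propose for future study.

Our proof borrows three ideas. Running an optimal rule on surrogate types with the prior distribution is the basis of the Bayesian reductions of \citet{HKM} and \citet{BH}, which use payments to restore incentives. Reading the multipliers of incentive constraints as a flow follows \citet{CDW}, and turning them into a random walk follows \citet{HS} and \citet{My}. The work here lies in replacing payments by transplants while keeping every realized proposal rejection-proof for all agents at once.

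Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} defines the mechanism and proves the main theorem. Sections~\ref{sec:corr} and~\ref{sec:credit} treat correlated pools and credits, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

We follow the notation of \citet{BSS} where possible. Let $G=(V,A)$ be a finite directed graph of all pairs and NDDs that might enter the program. The set $V$ is partitioned into sets $V^i$, one for each agent $i\in\P$. An \emph{exchange} is a cycle of at most $K$ pairs, where $K\ge2$, or a chain that starts at an NDD and stays within one agent. The limit on chain length is arbitrary and plays no role. An exchange is \emph{internal} if all its vertices belong to one agent, and \emph{shared} otherwise. Thus every shared exchange is a cycle. A \emph{solution} $X$ is a set of vertex-disjoint exchanges. We write $V(X)$ for its vertex set, $w^i(X)$ for the number of pairs of agent $i$ that it covers, and $w(X)=\sum_i w^i(X)$.

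The \emph{pool} of agent $i$ is the set $t^i\subseteq V^i$ of its vertices that are actually present. Only agent $i$ observes it. The profile $\bt=(t^i)_{i\in\P}$ is drawn from a commonly known prior $\mu$. We denote the marginal of agent $i$ by $\mu^i$ and its support by $\T^i$. The pools are \emph{independent} if $\mu$ is the product of its marginals. A solution \emph{for} $\bt$ uses only vertices of $\bigcup_i t^i$.

For $t\subseteq V^i$, the \emph{stand-alone value} $\beta(t)$ is the largest value of a solution on $G[t]$. It is an integer and is nondecreasing in $t$. We fix one solution attaining it, and let $I(t)$ be the set of pairs that it covers, so $|I(t)|=\beta(t)$. Finally, we put
\[
\OPT=\Ex\big[\max\{w(X): X\text{ is a solution for }\bt\}\big],\qquad B=\sum_{i\in\P}\Ex[\beta(t^i)].
\]

\subsection{Withholding and rejection strategies}

An agent $i$ with pool $T$ reports a subset $t\subseteq T$. A \emph{mechanism} $f$ maps the reported profile to a random solution for that profile. The agent sees the proposal, keeps any subset of its shared cycles, and matches its other vertices internally, whether it reported them or not. If $S$ is the set of proposed shared cycles and the other agents accept, the agent can obtain $\beta(T)+g(T,S)$ transplants, where
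\begin{equation}\label{eq:gain}
g(T,S)=\max_{R\subseteq S}\big\{w^i(R)+\beta(T\setminus V(R))\big\}-\beta(T).
\end{equation}
For a solution $X$ with shared cycles $S$, we also write $g(T,X)$. A solution $X$ for $\bt$ is \emph{rejection-proof} if $w^i(X)=\beta(t^i)+g(t^i,X)$ for every $i$. This is the definition of \citet{BSS}, who denote the right-hand side by $\mathrm{RKEP}(X,i)$.

We call $S$ \emph{stable} for $T$ if $R=S$ attains the maximum in~\eqref{eq:gain}. Cycles that do not involve agent $i$ affect neither $g$ nor stability. To \emph{complete} $S$ means to add, for each $i$, an optimal internal solution on $t^i\setminus V(S)$.

\begin{lemma}\label{lem:gain}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $0\le g(T,S)\le w^i(S)$, and $g(T,S)$ is nondecreasing in $S$.
\item If $S$ avoids $I(T)$, then $S$ is stable for $T$ and $g(T,S)=w^i(S)$.
\item If $R$ attains the maximum in~\eqref{eq:gain}, then $R$ is stable for $T$ and $g(T,R)=g(T,S)$.
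\item If $S$ is stable for every $t^i$, then its completion is rejection-proof.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $R=\emptyset$ for the lower bound and use monotonicity of $\beta$ for the upper bound. Enlarging $S$ only adds choices for $R$. For (b), cycles contain no NDDs, so $S$ is disjoint from the fixed optimal solution on $G[T]$. Hence $\beta(T\setminus V(S))=\beta(T)$, and $R=S$ attains the upper bound in (a). Parts (c) and (d) are immediate from the definitions.
\end{proof}

\subsection{Deviation-proofness}

For $T\in\T^i$ and $t\subseteq T$, the advantage of reporting $T$ over reporting $t$ is
\[
\Delta^i_f(T,t)=\Ex\big[\,g(T,f(T,\bt^{-i}))-g(T,f(t,\bt^{-i}))\;\big|\;t^i=T\,\big].
\]

\begin{definition}[Deviation-proof]
A mechanism $f$ is \emph{rejection-proof} if every solution that it can propose is rejection-proof for the reported profile. It is \emph{deviation-proof} if, in addition, $\Delta^i_f(T,t)\ge0$ for all $i\in\P$, $T\in\T^i$ and $t\subseteq T$. Its value is $\val(f)=\Ex[w(f(\bt))]$.
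\end{definition}

Under a deviation-proof mechanism, reporting everything and accepting the proposal is a Bayes--Nash equilibrium. Reporting is optimal in expectation over the other pools and the lottery of the mechanism. Accepting is optimal in every realization. By Lemma~\ref{lem:gain}(a), every rejection-proof mechanism has value at least $B$. The difficult case is therefore the one in which cooperation matters, where $\OPT$ is much larger than $B$.

\section{Deviation-proof mechanisms for independent pools}\label{sec:main}

Throughout this section the pools are independent. Both $\val(f)$ and $\Delta^i_f(T,t)$ are linear in the probabilities with which $f$ proposes each solution. This leads to the following mechanism.

\begin{definition}[BayesRP-KEP]
On the profiles in $\prod_i\T^i$, the BayesRP-KEP mechanism is an optimal solution of the linear program
\begin{subequations}\label{LP}
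\begin{align}
\text{maximize}\quad & \val(f)\\
\text{subject to}\quad & \Delta^i_f(T,t)\ge0 && \forall i\in\P,\ \forall\, T,t\in\T^i \text{ with } t\subsetneq T,\label{LP:IC}\\
& f(\bt)\text{ is a lottery over rejection-proof solutions} && \forall \bt\in\textstyle\prod_i\T^i.\label{LP:RP}
\end{align}
\end{subequations}
On every other profile it proposes the completion of the empty set.
\end{definition}

The program is feasible, since one may always propose the completion of the empty set. A report outside $\T^i$ yields no gain, so BayesRP-KEP is deviation-proof. If the prior is concentrated on one profile, the program reduces to MaxRP-KEP.

\begin{theorem}\label{th:main}
For every $K\ge2$, every graph, every number of agents and every prior with independent pools, BayesRP-KEP is deviation-proof and has value at least $\OPT/(15K)^{2K+2}$.
\end{theorem}

The rest of this section proves the bound. We first replace Constraints~\eqref{LP:IC} by a single weighted sum, and then build a mechanism for given weights. It uses three devices. First, a pool that is imitated with large weight shares its offers with a larger pool, using only vertices that neither needs internally. This cancels the gains from misreports between pools of small stand-alone value. Second, a pool $T$ receives, where possible, a bonus proportional to $\beta(T)$. This offsets the gains from misreports that lower the stand-alone value. Third, if a pool cannot be given this bonus, the mechanism withholds and rejects on its behalf. A colouring of the agents ensures that each cycle contains at most one agent that is treated in this way.

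\subsection{A single weighted constraint}

A \emph{weighting} $\lambda$ assigns a number $\lambda^i(T,t)\ge0$ to each of Constraints~\eqref{LP:IC}. We set $\lambda^i(T,t)=0$ unless $t\subsetneq T$.

\begin{lemma}\label{lem:minimax}
Let $v$ be a real number. Suppose that for every weighting $\lambda$ there is an $f$ satisfying~\eqref{LP:RP} with $\val(f)\ge v$ and $\sum_{i,T,t}\lambda^i(T,t)\Delta^i_f(T,t)\ge0$. Then Model~\eqref{LP} has value at least $v$.
\end{lemma}
\begin{proof}
The mechanisms satisfying~\eqref{LP:RP} and $\val(f)\ge v$ form a nonempty polytope. If there are no Constraints~\eqref{LP:IC}, we are done. Otherwise apply the minimax theorem to the weighted sum, which is bilinear on the product of this polytope and the simplex of weightings with total weight one. It gives one $f$ for which all weighted sums are nonnegative. This $f$ satisfies~\eqref{LP:IC}.
\end{proof}

From now on we fix $\lambda$. Every construction below is carried out for each agent, and we drop the superscript $i$ from $\T^i$, $\mu^i$ and $\lambda^i$. The word pool refers to members of $\T$. We view $\lambda(T,t)$ as a flow from $T$ to $t$. For integers $b\ge0$, define
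\[
\out(T)=\sum_t\lambda(T,t),\qquad \T_b=\{t\in\T:\beta(t)\le b\},\qquad d_b(t)=\out(t)-\sum_{T\in\T_b}\lambda(T,t).
\]
No flow leaves $\T_b$, so $d_b(t)$ is the net outflow of $t\in\T_b$ within $\T_b$. We write $d^+=\max\{d,0\}$ and $d^-=\max\{-d,0\}$. The next lemma assigns sources to sinks in a way that does not depend on $b$.

\begin{lemma}\label{lem:flow}
There are numbers $\nu(u,s)\ge0$ for $u,s\in\T$, positive only if $s\subsetneq u$, such that $\sum_s\nu(u,s)\le1$ for every $u$, and
\[
\sum_{u\in\T_b}d_b(u)^+\,\nu(u,s)=d_b(s)^-\qquad\text{for all } b\ge0 \text{ and } s\in\T_b.
\]
\end{lemma}
\begin{proof}
Order the pools by $\beta$, breaking ties by cardinality. Each pool comes after its proper subsets, and each $\T_b$ is an initial segment. We insert the pools in this order and maintain the identity for the net outflow $d$ within the current segment. The numbers $\nu(T,\cdot)$ are fixed when $T$ is inserted.

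The new pool $T$ receives no flow from earlier pools, so its net outflow is $\out(T)$. If this is zero, put $\nu(T,\cdot)=0$. Otherwise let $\eta_t=\min\{\lambda(T,t),d(t)^+\}$ for each earlier pool $t$. Inserting $T$ lowers $d(t)^+$ by $\eta_t$ and raises $d(t)^-$ by $\lambda(T,t)-\eta_t$. For earlier $s$, put
\[
\nu(T,s)=\frac{1}{\out(T)}\Big(\sum_t\eta_t\,\nu(t,s)+\lambda(T,s)-\eta_s\Big).
\]
These numbers sum to at most one and are positive only for $s\subsetneq T$. For each earlier $s$, both sides of the identity increase by $\lambda(T,s)-\eta_s$. For $s=T$, both sides are zero.
\end{proof}

The weights also define a random \emph{walk} on $\T$. From $T$ it moves to $t$ with probability $\lambda(T,t)/\out(T)$, and it ends if $\out(T)=0$. Each step goes to a proper subset. For $t\in\T_b$, let
\[
H_b(t)=\sum_{T\notin\T_b}\mu(T)\,\Pr[\,t\text{ is the first pool of }\T_b\text{ on the walk from }T\,],
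\]
and let $H_b(t)=0$ for other $t$. Writing $\beta$ for the stand-alone value of the agent's random pool, we have
\begin{equation}\label{eq:H}
\sum_tH_b(t)\le\Pr[\beta>b].
\end{equation}

\subsection{Colours and tickets}

Fix an optimal solution for each profile $\bs\in\prod_i\T^i$. Give each agent one of the colours $1,\dots,K$, and let $Y(\bs)$ consist of those shared cycles of the optimal solution in which distinct agents have distinct colours. The internal exchanges of the optimal solution have expected value at most $B$. Under a uniformly random colouring, each shared cycle is retained with probability at least $K!/K^K\ge \mathrm{e}^{-K}$. We can therefore fix a colouring with
\[
\Ex_{\bs\sim\mu}[w(Y(\bs))]\ge \mathrm{e}^{-K}(\OPT-B).
\]

A \emph{draw} of agent $i$ consists of a \emph{surrogate} pool $s^i\in\T^i$ and a set $F^i\subseteq s^i$ of available vertices. The \emph{outcome} of the draws of all agents is the set of cycles of $Y(\bs)$ that lie in $\bigcup_iF^i$.

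A \emph{ticket} $z$ of an agent consists of a surrogate $s(z)$, a set $F(z)\subseteq s(z)$ and a mass $m(z)>0$. The tickets with surrogate $s$ will always have total mass less than $\mu(s)$. An agent \emph{uses} $z$ if it draws $(s(z),F)$ with some $F\subseteq F(z)$. Unless stated otherwise, $F=F(z)$. Every rule below uses each ticket $z$ with total probability at most $m(z)$. An agent that uses no ticket is \emph{idle}. It then draws $F=\emptyset$, together with a surrogate from a fixed distribution, chosen so that the overall distribution of its surrogate is $\mu^i$.

In the \emph{reference experiment}, the agents act independently, and each uses its ticket $z$ with probability exactly $m(z)$. For a ticket $z$ of agent $i$, let $x(z)$ be the expected value of $w^i$ on the outcome, given that $i$ uses $z$. The expected total value of the outcome is
\[
W=\sum_zm(z)x(z),
\]
where the sum is over the tickets of all agents. We will modify the tickets in three ways, and $x$ and $W$ always refer to the current tickets.
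\begin{itemize}
\item Splitting a ticket into parts with the same $s(z)$ and $F(z)$ changes nothing.
\item Removing $\ell$ vertices from $F(z)$ destroys at most $\ell$ cycles of an outcome. It lowers $x(z)$ by at most $K\ell$, and $W$ by at most $K\ell\,m(z)$.
\item Deleting $z$ amounts to replacing $F(z)$ by $\emptyset$. Each lost cycle has at most $K$ pairs, at least one of which belongs to the agent. So $W$ falls by at most $Km(z)x(z)$.
\end{itemize}
Since the distribution of the surrogates stays the same, none of these operations increases any $x(z)$.

\subsection{Constructing the tickets}

Let $q=1/(81K^2)$. We start with one ticket for each pool $s$, with surrogate $s$, set $F=s$ and mass $q\mu(s)$. Let $x_0(s)$ and $W_0$ be the initial values of $x$ and $W$. They do not depend on $\lambda$. A cycle involves at most $K$ agents, so
\begin{equation}\label{eq:W0}
W_0\ge (q/\mathrm{e})^K(\OPT-B).
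\end{equation}
At all later times, $x(z)\le x_0(s(z))$.

\paragraph{Step 1: thresholds.}
Delete the tickets with $x_0(s)=0$. Split each other ticket into $h(s)=\lceil2q\,x_0(s)\rceil$ equal parts, and give the parts the \emph{thresholds} $b(z)=0,1,\dots,h(s)-1$. Delete the parts with $b(z)<\beta(s)$. Since $b(z)<2q\,x_0(s(z))$, from now on
\begin{equation}\label{eq:mb}
\sum_zm(z)b(z)\le2qW_0.
\end{equation}

\paragraph{Step 2: holders.}
We now define probabilities $p(t,z)$, and say that $t$ \emph{holds} $z$ if $p(t,z)>0$. Values not specified are zero. Consider a ticket with surrogate $s$ and threshold $b$, so that $s\in\T_b$.

If $d_b(s)\ge0$, put $F(z)=s\setminus I(s)$ and $p(s,z)=q/h(s)$.

If $d_b(s)<0$, let $\theta_u=d_b(u)^+\nu(u,s)/d_b(s)^-$ for $u\in\T_b$. These numbers sum to one by Lemma~\ref{lem:flow}. Split the ticket into one part $z$ for each $u$ with $\theta_u>0$, with threshold $b$ and mass $m(z)=\theta_uq\mu(s)/h(s)$. For this part, put $F(z)=s\setminus(I(s)\cup I(u))$ and
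\[
p(s,z)=\frac{\alpha q\,\theta_u}{h(s)},\qquad p(u,z)=\frac{\alpha q\,\nu(u,s)}{h(s)},\qquad\text{where}\quad\alpha=\frac{\mu(s)\theta_u}{\mu(s)\theta_u+\mu(u)\nu(u,s)}\le1.
\]

\begin{lemma}\label{lem:holders}
The following hold after Step 2, and remain true when tickets are deleted.
\begin{enumerate}[label=(\alph*)]
\item If $t$ holds $z$, then $s(z)\subseteq t$, $\beta(t)\le b(z)$ and $F(z)\cap I(t)=\emptyset$.
\item For every ticket $z$, $\ \sum_t\mu(t)p(t,z)=m(z)$ and $\ \sum_{t\in\T_{b(z)}}d_{b(z)}(t)\,p(t,z)\ge0$.
\item For every pool $t$ and every $b$, $\ \sum_zp(t,z)\le2q$ and $\ \sum_{z:\,b(z)=b}p(t,z)\,x_0(s(z))\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) and the equation in (b) follow from the construction. The inequality in (b) is clear if $d_b(s)\ge0$. Otherwise its left-hand side is a multiple of $d_b(u)^+\nu(u,s)-d_b(s)^-\theta_u=0$.

For (c), the sum of $p(t,z)$ over the tickets with surrogate $s$ and threshold $b$ is at most
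\[
\frac{q}{h(s)}\big(\mathbf 1[t=s]+\nu(t,s)\big).
\]
Summing over the $h(s)$ thresholds and then over $s$ gives at most $2q$. For the second bound, multiply by $x_0(s)$, use $q\,x_0(s)/h(s)\le\frac12$, and sum over $s$.
\end{proof}

\paragraph{Step 3: room for imitators.}
Delete every ticket $z$ that violates
\begin{equation}\label{eq:room}
K\sum_tH_{b(z)}(t)\,p(t,z)\le\tfrac12m(z).
\end{equation}

\paragraph{Step 4: room for bonuses.}
Let $\hat\beta(t)$ be the smallest number in $\{0,1,2,4,8,\dots\}$ that is at least $\beta(t)$, so that $\hat\beta(t)\le2\beta(t)$. Put $M(t)=\mu(t)+H_{\hat\beta(t)}(t)$. A ticket $z$ is \emph{large} for a pool $t$ of the same agent if
\[
s(z)\subseteq t\qquad\text{and}\qquad x(z)>4K\hat\beta(t).
\]
A pool is \emph{rich} if some current ticket is large for it, and \emph{poor} otherwise. Apply the following two rules, for all agents and in any order, until neither applies.
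\begin{enumerate}[label=(R\arabic*)]
\item If $x(z)\le16K\,b(z)$, delete $z$.
\item Let $D$ be a set of rich pools of one agent, and let $Z$ be the set of tickets that are large for some pool in $D$. If $\sum_{z\in Z}m(z)x(z)<4K\sum_{t\in D}\beta(t)M(t)$, delete all tickets in $Z$.
\end{enumerate}
Every application deletes a ticket, so the process ends.

\begin{lemma}\label{lem:value}
After Step 4, $W\ge\frac12W_0-15K^2B$.
\end{lemma}
\begin{proof}
We bound the loss in each step. In Step 1, tickets with $x_0(s)=0$ cost nothing. For every other $s$, at most $\beta(s)$ parts are deleted, each with $m(z)x(z)\le q\mu(s)x_0(s)/h(s)\le\mu(s)/2$. The loss is at most $KB/2$.

Step 2 removes at most $2b(z)$ vertices from each ticket. By~\eqref{eq:mb}, the loss is at most $4KqW_0$.

In Step 3, by Lemma~\ref{lem:holders}(c) and~\eqref{eq:H}, the loss from the tickets of one agent is at most
\[
2K^2\sum_{b\ge0}\sum_tH_b(t)\sum_{z:\,b(z)=b}p(t,z)\,x_0(s(z))\le2K^2\sum_{b\ge0}\Pr[\beta>b]=2K^2\,\Ex[\beta].
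\]
Over all agents this is $2K^2B$.

By~\eqref{eq:mb}, all applications of (R1) together lose at most $16K^2\cdot2qW_0$. An application of (R2) loses at most $4K^2\sum_{t\in D}\beta(t)M(t)$. It makes the pools in $D$ poor, and they stay poor because no $x(z)$ ever increases. So each pool belongs to $D$ at most once. For each agent, \eqref{eq:H} gives
\[
\sum_t\beta(t)M(t)\le\Ex[\beta]+\sum_{j\ge0}2^j\Pr[\beta>2^j]\le3\,\Ex[\beta].
\]
Hence (R2) loses at most $12K^2B$ in total.

Altogether the loss is at most $(4K+32K^2)qW_0+(K/2+14K^2)B\le\frac12W_0+15K^2B$.
\end{proof}

From here on, the tickets, the values $x(z)$, and the words rich and poor refer to the end of Step 4.

\begin{lemma}\label{lem:poor}
Let $T$ be a poor pool.
\begin{enumerate}[label=(\alph*)]
\item If a pool $t\subseteq T$ holds $z$, then $x(z)\le8K\beta(T)$ and $\beta(T)>2b(z)\ge2\beta(t)$. In particular, $T$ holds no ticket.
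\item If a pool $t\subseteq T$ is rich, then $\beta(T)>\hat\beta(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) we have $s(z)\subseteq T$. Rule (R1) does not apply and $z$ is not large for $T$, so $16Kb(z)<x(z)\le4K\hat\beta(T)\le8K\beta(T)$. Also $b(z)\ge\beta(t)$ by Lemma~\ref{lem:holders}(a). For (b), let $z$ be large for $t$. Then $4K\hat\beta(t)<x(z)\le4K\hat\beta(T)$. So $\hat\beta(T)>\hat\beta(t)$, which implies $\beta(T)>\hat\beta(t)$.
\end{proof}

For a ticket $z$ that is large for $t$, let $y(t,z)$ be the value that $x(z)$ takes when $F(z)$ is replaced by $F(z)\setminus I(t)$. The next lemma supplies the bonuses.

\begin{lemma}\label{lem:bonus}
There are numbers $a(t,z)\ge0$, positive only if $z$ is large for $t$, such that for every rich pool $t$ and every ticket $z$,
\[
\sum_{z'}a(t,z')\,y(t,z')=K\beta(t),\qquad\sum_{z'}a(t,z')\le\tfrac12,\qquad\sum_{t'}M(t')\,a(t',z)\le\tfrac12m(z).
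\]
\end{lemma}
\begin{proof}
Consider the transportation problem in which a rich pool $t$ has demand $K\beta(t)M(t)$, a ticket $z$ has capacity $m(z)x(z)/4$, and $z$ can serve $t$ if it is large for $t$. As (R2) does not apply, the demand of any set of rich pools is at most the capacity of its neighbours. By the max-flow min-cut theorem, there is a feasible shipment $r(t,z)$ that meets all demands exactly.

If $z$ is large for $t$, then $y(t,z)\ge x(z)-K\beta(t)\ge x(z)/2>2K\beta(t)$. Put $a(t,z)=r(t,z)/(M(t)y(t,z))$. The equation holds because demands are met. The first inequality follows from the equation and $y(t,z)>2K\beta(t)$; if $\beta(t)=0$, all $a(t,z)$ are zero. The second follows from the capacities and $y(t,z)\ge x(z)/2$.
\end{proof}

\subsection{A mechanism for the given weights}

The mechanism $f_\lambda$ picks a \emph{phase} $k\in\{0,1,\dots,K\}$ uniformly at random. Agents of colour $k$ are \emph{buyers} and all other agents are \emph{suppliers}. Thus each agent is a buyer in one phase and a supplier in $K$ phases. The mechanism generates the draws from the reports, independently for the different agents.
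\begin{enumerate}
\item A supplier with report $t$ uses $z$ with probability $p(t,z)$.
\item A buyer with a rich report $t$ uses $z$, with the set $F(z)\setminus I(t)$, with probability $a(t,z)$.
\item For a buyer with a poor report $T$, run the walk from $T$ until it first reaches a rich pool $t$. If it reaches none, the buyer is idle. Otherwise, the buyer uses $z$ with the set $F(z)\setminus I(t)$ with probability $a(t,z)$, and uses $z$ with the set $F(z)$ with probability $Kp(t,z)$.
\end{enumerate}
With the remaining probability the agent is idle. The mechanism computes the outcome of the draws. For each buyer with a poor report $T$, it then \emph{trims} the cycles involving this buyer to a subset that attains the maximum in~\eqref{eq:gain} for $T$. It proposes the completion of the remaining cycles.

\begin{lemma}\label{lem:valid}
The mechanism $f_\lambda$ is well defined, satisfies~\eqref{LP:RP}, and has value at least $W/(K+1)$.
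\end{lemma}
\begin{proof}
In each rule the probabilities sum to at most $\frac12+2Kq\le1$. Every set $F$ that is drawn lies in the report, so the outcome uses only reported vertices.

We must check that, for a report distributed as $\mu^i$, each ticket $z$ is used with probability at most $m(z)$. For a supplier the probability is exactly $m(z)$, by Lemma~\ref{lem:holders}(b). For a buyer, let $Q(t)$ be the probability that the report is poor and that $t$ is the first rich pool on its walk. In that event, all pools before $t$ on the walk are poor and contain $t$. By Lemma~\ref{lem:poor}(b), $t$ is then the first pool of $\T_{\hat\beta(t)}$ on the walk, and the walk starts outside this set. So $Q(t)\le H_{\hat\beta(t)}(t)$. In the same way, Lemma~\ref{lem:poor}(a) gives $Q(t)\le H_{b(z)}(t)$ whenever $t$ holds $z$. Hence the buyer uses $z$ with probability
\[
\sum_{t\text{ rich}}\Big((\mu(t)+Q(t))\,a(t,z)+KQ(t)\,p(t,z)\Big)\le\sum_tM(t)a(t,z)+K\sum_tH_{b(z)}(t)p(t,z)\le m(z),
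\]
by Lemma~\ref{lem:bonus} and~\eqref{eq:room}.

The cycles of a supplier or rich buyer with report $t$ avoid $I(t)$. By Lemma~\ref{lem:gain}(b) they are stable, whatever is trimmed. Each cycle involves at most one buyer, so the cycles of a poor buyer are affected only by its own trimming. They are stable by Lemma~\ref{lem:gain}(c). The proposal is therefore rejection-proof by Lemma~\ref{lem:gain}(d).

Finally, phase $0$ has no buyers and is exactly the reference experiment. It occurs with probability $1/(K+1)$.
\end{proof}

\subsection{Incentives}

Fix an agent $i$ and let all other agents report truthfully. By independence, their draws in a given phase are independent of each other and of the pool and report of $i$. We need two comparisons with the reference experiment.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{If $i$ is a buyer, then, given its draw, its cycles before trimming have the same distribution as in the reference experiment.} Indeed, besides its own draw, these cycles depend only on the draws of the suppliers and on the surrogates of the other buyers. All of these have their reference distributions.
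\item \emph{If $i$ is a supplier and uses $z$, then its final cycles can be coupled to be a subset of its cycles in the reference experiment, given $z$.} Indeed, every other agent uses each ticket $z'$ with probability at most $m(z')$. Its draw $(s,F)$ can thus be coupled with a reference draw $(s,F')$ that has the same surrogate and $F\subseteq F'$. Trimming only removes cycles.
\end{enumerate}

Let $S$ be the set of proposed shared cycles. For pools $t\subseteq T$, define
\[
\Gamma(T,t)=\sum_{k=0}^K\Ex[\,g(T,S)\mid\text{report }t,\text{ phase }k\,],\qquad c(t)=\sum_{k=0}^K\Ex[\,w^i(S)\mid\text{report }t,\text{ phase }k\,].
\]
Then $(K+1)\Delta^i_{f_\lambda}(T,t)=\Gamma(T,T)-\Gamma(T,t)$, and $\Gamma(T,t)\le c(t)$ by Lemma~\ref{lem:gain}(a).

Let $\xi(z)$ be the expectation of $w^i(S)$ given that $i$ uses $z$, summed over the $K$ phases in which $i$ is a supplier. The report of a supplier affects $S$ only through its draw, so $\xi(z)$ does not depend on the report. By (C2), $0\le\xi(z)\le Kx(z)$.

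\begin{lemma}\label{lem:count}
Every pool $T$ satisfies $c(T)\le K\beta(T)+\sum_zp(T,z)\xi(z)$. If $T$ is rich, then equality holds and $\Gamma(T,T)=c(T)$.
\end{lemma}
\begin{proof}
The supplier phases contribute exactly $\sum_zp(T,z)\xi(z)$. If $T$ is rich, the buyer phase contributes $K\beta(T)$, by (C1) and Lemma~\ref{lem:bonus}. Moreover, $S$ then always avoids $I(T)$, so $\Gamma(T,T)=c(T)$.

Now let $T$ be poor. If its walk reaches no rich pool, the buyer phase contributes nothing. Given that the walk stops at the rich pool $t$, it contributes at most $K\beta(t)+K\sum_zp(t,z)x(z)$. If $t$ holds no ticket, this is at most $K\beta(T)$. Otherwise, Lemmas~\ref{lem:poor}(a) and~\ref{lem:holders}(c) bound it by
\[
\tfrac12K\beta(T)+K\cdot2q\cdot8K\beta(T)\le K\beta(T).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:imitate}
Every poor pool $T$ satisfies $\sum_t\lambda(T,t)\big(\Gamma(T,T)-\Gamma(T,t)\big)\ge0$.
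\end{lemma}
\begin{proof}
We may assume $\out(T)>0$. For a pool $t\subseteq T$, let $J(t)$ be the expectation of $g(T,\cdot)$ on the untrimmed outcome of the buyer phase, when the draw of $i$ is generated by rule 3 with the walk started at $t$. If $t$ is rich, this walk stops at once.

The pool $T$ holds no ticket, so it is idle as a supplier. Trimming for $T$ preserves $g(T,\cdot)$. Conditioning on the first step of the walk, we obtain
\[
\Gamma(T,T)=J(T)=\sum_t\frac{\lambda(T,t)}{\out(T)}J(t).
\]
It remains to show that $\Gamma(T,t)\le J(t)$. If $t$ is poor, it is idle as a supplier, and trimming for $t$ cannot increase $g(T,\cdot)$. If $t$ is rich, $J(t)$ has two parts. The part from the probabilities $a(t,z)$ equals the contribution of the buyer phase to $\Gamma(T,t)$. By (C1), the other part is $K\sum_zp(t,z)\gamma(z)$, where $\gamma(z)$ is the expectation of $g(T,\cdot)$ in the reference experiment, given $z$. By (C2) and monotonicity of $g$, each of the $K$ supplier phases contributes at most $\sum_zp(t,z)\gamma(z)$ to $\Gamma(T,t)$.
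\end{proof}

\begin{lemma}\label{lem:weighted}
For every agent, $\sum_{T,t}\lambda(T,t)\big(\Gamma(T,T)-\Gamma(T,t)\big)\ge0$.
\end{lemma}
\begin{proof}
We claim that every pool $T$ satisfies
\begin{equation}\label{eq:claim}
\sum_t\lambda(T,t)\big(\Gamma(T,T)-\Gamma(T,t)\big)\ \ge\ \sum_t\lambda(T,t)\sum_{z:\,b(z)\ge\beta(T)}\xi(z)\big(p(T,z)-p(t,z)\big).
\end{equation}
If $T$ is poor, then by Lemma~\ref{lem:poor}(a) no subset of $T$ holds a ticket with $b(z)\ge\beta(T)$. The right-hand side is zero, and Lemma~\ref{lem:imitate} gives the claim.

If $T$ is rich and $t\subseteq T$, then Lemma~\ref{lem:count} gives
\[
\Gamma(T,T)-\Gamma(T,t)\ge c(T)-c(t)\ge K\big(\beta(T)-\beta(t)\big)+\sum_z\xi(z)\big(p(T,z)-p(t,z)\big).
\]
Consider the tickets with $b(z)<\beta(T)$. The pool $T$ holds none of them, and $t$ holds only those with $b(z)\ge\beta(t)$. This leaves $\beta(T)-\beta(t)$ possible thresholds. By Lemma~\ref{lem:holders}(c) and $\xi(z)\le Kx_0(s(z))$, the tickets with any one threshold contribute at least $-K$ to the sum. The term $K(\beta(T)-\beta(t))$ thus covers all of them, and~\eqref{eq:claim} follows.

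Summed over all $T$, the right-hand side of~\eqref{eq:claim} equals
\[
\sum_z\xi(z)\sum_{T\in\T_{b(z)}}\sum_t\lambda(T,t)\big(p(T,z)-p(t,z)\big)=\sum_z\xi(z)\sum_{t\in\T_{b(z)}}d_{b(z)}(t)\,p(t,z).
\]
This is nonnegative by Lemma~\ref{lem:holders}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $v^*$ be the value of Model~\eqref{LP}. By Lemmas~\ref{lem:value}, \ref{lem:valid} and~\ref{lem:weighted}, the mechanisms $f_\lambda$ meet the conditions of Lemma~\ref{lem:minimax} with $v=(\frac12W_0-15K^2B)/(K+1)$, which does not depend on $\lambda$. So $v^*\ge v$. Since also $v^*\ge B$ and $K\ge2$,
\[
W_0\le2(K+1)v^*+30K^2B\le32K^2v^*.
\]
With~\eqref{eq:W0} and $81\mathrm{e}<15^2$, we conclude that
\[
\OPT\le B+(81\mathrm{e}K^2)^KW_0\le\big(1+32K^2(15K)^{2K}\big)v^*\le(15K)^{2K+2}\,v^*.\qedhere
\]
\end{proof}

\begin{remark}
The proof also covers random crossmatch results. Let a pool include its internal arcs, and read $t\subseteq T$ as ``$t$ is an induced subgraph of $T$''. Let the arcs between different agents be determined by a finite random variable $\omega$ that is independent of the pools and unknown to the agents when they report. Then $Y$ and the mechanism depend on $\omega$, all expectations include $\omega$, and the argument is unchanged. The mechanism needs to observe only the arcs among reported vertices, as it can sample $\omega$ conditionally on these.
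\end{remark}

\section{Correlated pools}\label{sec:corr}

Independence entered the proof through (C1) and (C2): every pool of an agent faces the same distribution of partners. The next theorem shows that this assumption cannot simply be dropped. It also shows that the loss is caused by the combination of the two strategies. We call a mechanism \emph{withholding-proof} if no agent gains in expectation by withholding, accepting the whole proposal, and then matching its withheld and unmatched vertices internally.

\begin{theorem}\label{th:corr}
Let $K=3$ and $\delta>0$. There is an instance with two agents, no NDDs, and a prior supported on three profiles, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The prior is within total variation distance $\delta$ of a prior with independent pools.
\item Every deviation-proof mechanism has value at most $\delta\cdot\OPT$.
\item There is a mechanism that is both rejection-proof and withholding-proof, and that proposes a maximum solution with probability at least $1-\delta$.
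\end{enumerate}
\end{theorem}

The instance is an enlarged version of Figure~\ref{fig:double}. It is described and analysed in the Appendix.

\section{A credit mechanism}\label{sec:credit}

Credits are a common proposal for encouraging participation \citep{AAAFK,KVPS}. Suppose that the collaboration can charge credits, and that an agent maximizes its number of transplants minus its charge. The charge is fixed together with the proposal. It is neither raised nor refunded after a rejection, so the collaboration never has to determine why an exchange was cancelled.

For a solution $X$, let $\Phi(X)$ be the number of transplants in its internal exchanges plus the number of its shared cycles. We apply the payments of \citet{Cl} and \citet{Gr} to this objective.

\begin{definition}[CreditRP-KEP]
The CreditRP-KEP mechanism proposes a solution $X$ for the reported profile that maximizes $\Phi$. It charges agent $i$ the amount $w^i(X)-\Phi(X)+\Phi^{-i}$, where $\Phi^{-i}$ is the maximum of $\Phi$ over the solutions that use only the vertices reported by the other agents.
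\end{definition}

\begin{theorem}\label{th:credit}
CreditRP-KEP is rejection-proof, its charges are nonnegative, and on every profile it achieves at least $1/K$ of the maximum number of transplants. For any reports of the other agents, and provided that they accept, no combination of withholding and rejection gives an agent a higher payoff than full reporting and acceptance. That payoff is at least its stand-alone value.
\end{theorem}
\begin{proof}
Every solution satisfies $w/K\le\Phi\le w$, which gives the factor $1/K$. Removing all exchanges that involve $i$ from $X$ lowers $\Phi$ by at most $w^i(X)$. Hence $\Phi^{-i}\ge\Phi(X)-w^i(X)$, and the charge is nonnegative.

Let agent $i$ have pool $T$ and report $t\subseteq T$. Let $X$ be the proposal, and let $X'$ be the solution after $i$ has rejected some exchanges and rematched internally. Each rejected shared cycle lowers $\Phi$ by one and $w^i$ by at least one, while changes to the internal exchanges of $i$ affect both equally. So
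\begin{equation}\label{eq:pot}
w^i(X')-w^i(X)\le\Phi(X')-\Phi(X).
\end{equation}
If $t=T$, the right-hand side is at most zero, so $X$ is rejection-proof. In general, \eqref{eq:pot} bounds the payoff of $i$ by $\Phi(X')-\Phi^{-i}\le\Phi^*-\Phi^{-i}$, where $\Phi^*$ is the maximum of $\Phi$ when $i$ reports $T$. Full reporting and acceptance give exactly $\Phi^*-\Phi^{-i}$. Finally, $\Phi^*\ge\Phi^{-i}+\beta(T)$.
\end{proof}

The collected credits are not paid out again. This distinguishes CreditRP-KEP from schemes in which the credits of all agents sum to zero.

\section{Discussion}\label{sec:disc}

Rejection-proofness was introduced for a collaboration that knows all pools. Theorem~\ref{th:main} shows that this knowledge can be given up at a cost that depends only on the cycle length, as long as the pools are independent with known distributions. Theorem~\ref{th:corr} shows that withholding and rejection have to be analysed together, since a mechanism can pass both tests separately on an instance where almost no cooperation survives their combination. It also shows that exact incentives are sensitive to small errors in the prior. Credits remove the need for a prior altogether.

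The main open question is the true size of the constant. Rejection-proof solutions are individually rational, and \citet{AR} show that individual rationality alone can cost a factor $K-1$ on a known graph. We do not know whether a factor polynomial in $K$ suffices for independent pools. For $K=3$, even a moderate constant would be of interest. BayesRP-KEP is an optimal deviation-proof mechanism for each independent prior, so any better analysis would apply to it unchanged.

A second question is computational. Model~\eqref{LP} is very large, and it contains MaxRP-KEP, which \citet{BSS} show to be $\Sigma_2^p$-hard for $K\ge3$. Finally, we have assumed that all transplants count equally. Whether a constant guarantee survives when agents have private priorities over their recipients remains open.

\appendix
\section{Proof of Theorem~\ref{th:corr}}

\subsection*{The instance}

Choose an even integer $n\ge\max\{2,4/(3\delta)\}$ and a number $0<\varepsilon\le\min\{\delta/2,1/(8n)\}$. Agent 1 owns the pairs $a_1,\dots,a_n$ and $a'_1,\dots,a'_{n-1}$. Agent 2 owns the pairs $u_j,v_j,o_j$ for $1\le j\le n$, and $o_{jk}$ for $1\le j<k\le n$. The arcs are those of the following cycles:
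\begin{itemize}
\item the shared cycles $(a_j,u_j,v_j)$;
\item the internal cycles $(a_j,a'_\ell)$ of agent 1, for all $j$ and $\ell$;
\item the internal cycles $(u_j,v_j,o_j)$ and $(o_j,o_k,o_{jk})$ of agent 2.
\end{itemize}
There are no other cycles of length at most three. A cycle through $u_j$ or $v_j$ contains the arc $(u_j,v_j)$, and can only close through $a_j$ or $o_j$. Any other cycle is internal. The graph of agent 1 is bipartite. The vertices $o_j$ induce an acyclic graph, and $o_{jk}$ has $o_k$ as its only in-neighbour and $o_j$ as its only out-neighbour.

The small pools are $t^1=\{a_1,\dots,a_n\}$ and $t^2=\{u_j,v_j:1\le j\le n\}$, and both have stand-alone value zero. The large pools are $T^1=V^1$ and $T^2=V^2$. The prior gives probability $1-2\varepsilon$ to $(t^1,t^2)$, and probability $\varepsilon$ to each of $(t^1,T^2)$ and $(T^1,T^2)$. It is within distance $2\varepsilon$ of the prior concentrated on $(t^1,t^2)$, which proves (a).

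Suppose that $r$ shared cycles are carried out and the remaining pairs are matched internally in an optimal way. With pool $T^1$, agent 1 obtains
\[
U_1(r)=r+2\min\{n-r,\,n-1\}.
\]
This function has its unique maximum at $r=1$. So $T^1$ has positive gain from every nonempty set of shared cycles, and no set of two or more is stable for it.

Each internal cycle of agent 2 gives three transplants, and uses either one or two of the vertices $o_j$. At most $n-r$ cycles of the first kind remain available, and it is optimal to use all of them. With pool $T^2$, agent 2 therefore obtains
\[
U_2(r)=2r+3(n-r)+3\lfloor r/2\rfloor.
\]
For $r=0,1,2$ this is $3n$, $3n-1$ and $3n+1$. So a single shared cycle is not stable for $T^2$, and $T^2$ has positive gain from every set of two or more.

\subsection*{Deviation-proof mechanisms}

Let $f$ be deviation-proof. On $(T^1,T^2)$, only the empty set is stable for both pools, so $f$ proposes no shared cycle there.

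When agent 1 has pool $T^1$, agent 2 has pool $T^2$ with probability one, and full reporting gives agent 1 gain zero. Reporting $t^1$ must not be better. Hence, with probability one, $f(t^1,T^2)$ contains no shared cycle either.

It follows that full reporting gives agent 2 gain zero when its pool is $T^2$. If it reports $t^2$ instead, the reported profile is $(t^1,t^2)$ with conditional probability $\frac12$. Hence, with probability one, $f(t^1,t^2)$ contains at most one shared cycle.

The mechanism thus achieves at most $3$, $3n$ and $5n-2$ transplants on the three profiles, and $\val(f)\le3+8\varepsilon n\le4$. All $n$ shared cycles are present in every profile, so $\OPT\ge3n\ge4/\delta$. This proves (b).

\subsection*{The two requirements separately}

Consider the mechanism that selects all $n$ shared cycles if the reported profile is $(t^1,t^2)$ or $(t^1,T^2)$, selects none otherwise, and completes its selection. As $n$ is even, $U_2$ is maximized at $r=n$, so the mechanism is rejection-proof. On the two profiles just named, each agent obtains the largest number of transplants that any solution gives it. The proposal is therefore a maximum solution with probability at least $1-\varepsilon$, and withholding cannot help on these profiles.

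On $(T^1,T^2)$, each agent obtains its stand-alone value. The only unilateral misreport that leads to a shared cycle is the report $t^1$ by agent 1. After accepting the whole proposal, this agent has $n$ transplants and no internal cycle left, and $n\le2n-2$. So the mechanism is withholding-proof, which proves (c). \qed

\end{document}
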